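# Solving linear matrix inequalities in time nearly linear in the number of digits

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Projective Method of Gahinet and Nemirovski solves a strictly feasible linear matrix inequality (LMI) of size $m$ in $O(1+m\log\kappa)$ iterations, where $\kappa$ is the best condition number of a solution. Later methods use fewer or cheaper iterations, but the word length also grows with $\log\kappa$, so the resulting bit complexity bounds are at least quadratic in $\log\kappa$. We give a deterministic algorithm whose bit complexity is polynomial in the dimensions and nearly linear in $b+\log\kappa$. Here $b$ bounds the length and the logarithmic conditioning of the integer data. Given a strictly feasible point, a linear objective that attains its minimum is minimized with a similar dependence on the number of digits requested. Combined with a known low-accuracy solver, the method solves linear programs with $N$ variables and constraints and $\beta$-bit data exactly in $N^{13/4+o(1)}\beta^{1+o(1)}$ bit operations.

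*Keywords:* Linear matrix inequalities; Linear programming; Interior point methods; Bit complexity

## 1. Introduction

Let $\mathcal A_1,\dots,\mathcal A_n$ be linearly independent symmetric matrices of size $m$, and write $\mathcal Ax=x_1\mathcal A_1+\dots+x_n\mathcal A_n$. We consider two problems.

- The *strict feasibility problem*:
$$\text{Find } x\in\mathbb R^n \text{ such that } \mathcal Ax>0. \tag{1}$$
- The *minimization of a linear objective*:
$$\text{Minimize } c^{\mathrm T}x \text{ subject to } X_0+\mathcal Ax\geqslant 0. \tag{2}$$

For $X_0,X>0$, let $\mathrm{Cond}_{X_0}(X)$ be the ratio of the extreme eigenvalues of $X_0^{-1}X$, and set
$$\kappa:=\inf\{\mathrm{Cond}_{X_0}(\mathcal Ax)\mid \mathcal Ax>0\}.$$
Gahinet and Nemirovski [5, Theorem 7] proved that the Projective Method, started at $X_0$, solves a feasible problem (1) within $1+m\log\kappa/(1-\log 2)$ iterations. Each iteration is a least-squares problem. Their Theorem 13 is the corresponding result for (2).

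The dependence on the dimensions has been improved repeatedly. Path following needs $O(\sqrt m)$ iterations per digit [15,19], and the barrier of Song and Zhang [21] needs about $\sqrt n$. Cheaper iterations are obtained in [10,22] and, for linear programs, in [11].

These results count operations on real numbers. To gain $L$ digits, an interior-point method performs a number of iterations proportional to $L$, on matrices whose condition numbers may reach $2^{\Omega(L)}$. Finite-precision analyses [2,3,6,12] accordingly use words of length at least proportional to $L$, and their bounds are at least quadratic in $L$. Iterative refinement [7] uses a low-precision solver, but updates the problem in high precision after every call. Algebraic methods [18] depend almost linearly on the length of the data and exponentially on the dimension. We know of no earlier bound, even for general linear programs, that is polynomial in the dimensions and subquadratic in $L$.

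This paper gives such a bound. Let $W$ be the number of arithmetic operations in one dense least-squares iteration, and let $b$ be the size of the integer data (both are defined in Section 2.1). The notation $\tilde O(f)$ stands for $f(\log f)^{O(1)}$.

- A feasible problem (1) is solved in $\tilde O(\sqrt m\,WL)$ *bit* operations, where $L=b+\log_2(m\kappa)$ (Theorem 8). With $L$-bit words, the bound of [5] would give $mWL^2$, and path following would give $\sqrt m\,WL^2$. The exponent of $L$ is optimal when the solution is written in binary (Remark 9).
- The same bound holds for (2) with $L=b+\log_2(mC/\varepsilon)$, provided that $X_0>0$ and the minimum is attained. Here $\varepsilon$ is the relative accuracy and $C$ is the scale factor of [5] (Theorem 11).
- For diagonal LMIs, the solver of [6] reduces the factor $\sqrt m\,W$ to $m^\omega$ for any fixed $\omega>9/4$. Linear programs of dimension $N$ with $\beta$-bit data are then solved exactly in $\tilde O(N^{\omega+1}\beta)$ bit operations (Theorem 13). Running that solver directly to the accuracy needed for exact rounding gives a bound no better than $\tilde O(N^{\omega+2}\beta^2)$.

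We do not reduce the number of iterations or of real operations. For dense LMIs, the real-arithmetic bounds of [10,21,22] have a smaller dimensional factor than ours.

Our starting point is Karmarkar's device, also used in [5], of moving the current iterate to the center of the cone [12]. In the rescaled problem, a gain of one digit depends on only $O(\log m)$ leading bits of the data, and the rescaling acts linearly on the data. The central path can therefore be followed by the recursion that Lehmer, Knuth and Schönhage developed for Euclid's algorithm [13,14,20], which has also been used for lattice reduction [16]. Both this recursion and the central path estimates below are known. The contribution is a normalization that allows them to be combined.

Section 2 sets up the notation and the changes of coordinates. Sections 3 and 4 treat problems (1) and (2), and Section 5 treats linear programming. Two rounding analyses are deferred to the appendices.

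## 2. Notation and preliminaries

We assume $m\geqslant2$ and use the following conventions.

- Matrix inequalities refer to the semidefinite order.
- $\|\cdot\|_{\rm Fro}$ is the Frobenius norm, and $\|Z\|_P=(\mathrm{Tr}(PZPZ))^{1/2}$ for $P>0$. If $Z\geqslant0$, then $\|Z\|_P\leqslant\mathrm{Tr}(PZ)$.
- $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a linear map. For $\mathcal A$, the target space carries the Frobenius norm.
- $\mathcal A^*Y=(\mathrm{Tr}(\mathcal A_iY))_i$ is the adjoint of $\mathcal A$, and $E$ is the range of $\mathcal A$. Note that $n\leqslant m^2$.

### 2.1. Bit operations

A number has *length* at most $p$ if it is an integer multiple of $2^{-p}$ of modulus at most $2^p$. The length of an array is the largest length of its entries.

Fix $\omega\in(9/4,3]$. Matrices of size $N$ can be multiplied by a rational bilinear algorithm in $O(N^\omega)$ operations [1,17]. Integers can be multiplied in nearly linear time [8]. Hence the exact product of two matrices of length $p$ costs $\tilde O(N^\omega p)$ bit operations. Put
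$$W:=nm^\omega+n^{\omega-1}m^2 .$$
Up to a constant, this bounds the number of arithmetic operations needed to apply a congruence to all the $\mathcal A_i$, to change variables in $\mathbb R^n$, or to form $\mathcal A^*\mathcal A$. With $\omega=3$, Sections 3 and 4 use only ordinary matrix multiplication.

The input $\mathcal A_i,X_0,c$ is integral. We are given an integer $b\geqslant1$ such that all its entries have modulus at most $2^b$ and
$$\|\mathcal Ax\|_{\rm Fro}\geqslant2^{-b}\|x\|\ \text{ for all }x,\qquad X_0\geqslant2^{-b}I. \tag{3}$$
If the entries have modulus at most $2^\beta$, one can always take $b=\lceil(m+n)(\beta+2\log_2m)\rceil$, because $\mathrm{Det}(\mathcal A^*\mathcal A)$ and $\mathrm{Det}(X_0)$ are positive integers.

The following tool is a variant of the block recursions analyzed in [4].

**Lemma 1.** *Let $H$ be symmetric, of size $N$ and length $p'$, with $2^{-p}I\leqslant H\leqslant2^pI$ for an integer $p\geqslant\log_2(4N)$. In $\tilde O(N^\omega(p+p'))$ bit operations one can compute $R$ of length $O(p)$ with $\|R^{\mathrm T}HR-I\|_{\rm Fro}\leqslant2^{-p}$. If $H$ is diagonal, so is $R$.*

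**Proof.** See Appendix A. □

### 2.2. Proximity to the central path

A *triple* $\mathcal D=(\mathcal A,B,c)$ describes the constraint $B+\mathcal Ax\geqslant0$ and the objective $c^{\mathrm T}x$. Its central path consists of the minimizers of
$$F_t(x)=t\,c^{\mathrm T}x-\log\mathrm{Det}(B+\mathcal Ax),\qquad t>0.$$
At a point with $X=B+\mathcal Ax>0$, the Newton decrement is
$$\lambda(x,t):=\max_{h\ne0}\frac{|t\,c^{\mathrm T}h-\mathrm{Tr}(X^{-1}\mathcal Ah)|}{\|\mathcal Ah\|_{X^{-1}}}. \tag{4}$$
Elsewhere we set $\lambda=+\infty$. The next estimates are standard; compare [15,24].

**Lemma 2.** *Suppose that $\lambda(x,t)\leqslant0.1$, and let $X=B+\mathcal Ax$.*

(i) *Whenever $X'=B+\mathcal Ax'\geqslant0$,*
$$t\,c^{\mathrm T}(x'-x)\geqslant0.9\,\mathrm{Tr}(X^{-1}X')-1.1\,m.$$

(ii) *If also $\lambda(0,1)\leqslant0.1$, then every $Z\geqslant0$ in the range of $\mathcal A$ satisfies*
$$\mathrm{Tr}(X^{-1}Z)\leqslant\tfrac{11}{9}\,t\,\mathrm{Tr}(B^{-1}Z).$$

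(iii) *If $\lambda(0,1)\leqslant0.1$ and $\frac12\leqslant t\leqslant2$, then $\frac{3}{11m}B\leqslant X\leqslant\frac{11m}{3}B$.*

**Proof.** For (i), take $h=x'-x$ in (4) and use $\|X'-X\|_{X^{-1}}\leqslant\mathrm{Tr}(X^{-1}X')+m$.

For (ii), write $Z=\mathcal Az$. Applying (4) at both points gives
$$0.9\,\mathrm{Tr}(X^{-1}Z)\leqslant t\,c^{\mathrm T}z\leqslant1.1\,t\,\mathrm{Tr}(B^{-1}Z).$$

For (iii), apply (i) at $(x,t)$ with $x'=0$, and at $(0,1)$ with $x'=x$. Eliminating $c^{\mathrm T}x$ yields
$$t\,\mathrm{Tr}(B^{-1}X)+\mathrm{Tr}(X^{-1}B)\leqslant\tfrac{11}{9}m(1+t).$$
Both traces are therefore at most $11m/3$. □

### 2.3. Changes of coordinates

A *transformation* $T=(G,R,x,t)$ consists of invertible matrices $G$ and $R$ of sizes $m$ and $n$, a vector $x$, and a scalar $t>0$. It maps $\mathcal D$ to $T\mathcal D=(\mathcal A',B',c')$, where
$$\mathcal A'y=G^{\mathrm T}\mathcal A(Ry)G,\qquad B'=G^{\mathrm T}(B+\mathcal Ax)G,\qquad c'=tR^{\mathrm T}c. \tag{5}$$
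The effect of $T_1$ followed by $T_2$ is that of
$$T_2T_1:=(G_1G_2,\ R_1R_2,\ x_1+R_1x_2,\ t_1t_2). \tag{6}$$
By (4), the decrement of $T\mathcal D$ at $(0,1)$ equals that of $\mathcal D$ at $(x,t)$.

For fixed $T$, the map (5) is linear in $\mathcal D$. We equip triples with the norm $\|\mathcal D\|:=\max\{\|\mathcal A\|,\|B\|_{\rm Fro},\|c\|\}$. The operator norm of $T$ then satisfies
$$\|T\|\leqslant\max\{\|G\|^2\|R\|,\ \|G\|^2(1+\|x\|),\ t\|R\|\}. \tag{7}$$

Finally, define the *defect*
$$d(\mathcal D):=\max\{\|\mathcal A^*\mathcal A-I\|,\ \|B-I\|_{\rm Fro},\ \|c-\mathcal A^*I\|\}. \tag{8}$$
A small defect means that the $\mathcal A_i$ are nearly orthonormal and that the origin is nearly central, with slack close to $I$.

**Lemma 3.**

(i) *If $d(\mathcal D)\leqslant0.01$, then $\lambda(0,1)\leqslant0.03$.*

(ii) *If $\lambda(0,1)$ and the first two terms in (8) are at most $10^{-4}$, then $d(\mathcal D)\leqslant3\cdot10^{-4}$.*

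(iii) *If $d(\mathcal D)\leqslant0.01$ and $\|\mathcal D'-\mathcal D\|\leqslant e\leqslant\frac12$, then $d(\mathcal D')\leqslant d(\mathcal D)+3me$.*

(iv) *If $d(T\mathcal D)\leqslant0.01$ and all feasible points of $\mathcal D$ have norm at most $\rho$, then $\|R\|\leqslant2\rho$.*

**Proof.** Suppose that the first two terms in (8) are at most $\eta\leqslant0.01$, and let $Z=\mathcal Ah\neq0$. The ratio $\|Z\|_{B^{-1}}/\|h\|$ lies in $[0.98,1.02]$, and
$$|\mathrm{Tr}(Z)-\mathrm{Tr}(B^{-1}Z)|=|\mathrm{Tr}((B-I)B^{-1/2}ZB^{-1/2})|\leqslant\eta\|Z\|_{B^{-1}}.$$
Consequently
$$\lambda(0,1)\leqslant\eta+\|c-\mathcal A^*I\|/0.98,\qquad\|c-\mathcal A^*I\|\leqslant1.02\,(\lambda(0,1)+\eta).$$
This proves (i) and (ii).

In (iii), the three terms of (8) change by at most $3e$, $e$ and $(1+\sqrt m)e$.

In (iv), every $y$ with $\|y\|\leqslant\frac12$ is feasible for $T\mathcal D$. Both points $x\pm Ry$ are then feasible for $\mathcal D$, so $\|Ry\|\leqslant\rho$. □

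## 3. The strict feasibility problem

We begin by normalizing the input. Apply Lemma 1 to $X_0$ to obtain $G_0$, and then to the Gram matrix of the $G_0^{\mathrm T}\mathcal A_iG_0$ to obtain $R_0$. By (3), $p=O(b+\log m)$ suffices in both calls. Replace $\mathcal A$ by $y\mapsto G_0^{\mathrm T}\mathcal A(R_0y)G_0$, and put $B:=G_0^{\mathrm T}X_0G_0$. After $\tilde O(W(b+\log m))$ bit operations we have data of length $O(b+\log m)$ with
$$\|\mathcal A^*\mathcal A-I\|\leqslant10^{-4},\qquad\|B-I\|_{\rm Fro}\leqslant10^{-4}. \tag{9}$$
This change of coordinates is exact. It preserves $\kappa$, with $B$ in the role of $X_0$, and solutions are mapped back by $R_0$.

The triple $\mathcal D_0:=(\mathcal A,B,\mathcal A^*I)$ has defect at most $10^{-4}$. We follow its central path toward $t=0$. If (1) is feasible, Lemma 2(ii) forces $B+\mathcal Ax$ to become larger than $B$, and then $x$ solves (1).

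### 3.1. The recursive algorithm

Let $\gamma\in\{\frac12,2\}$. An *elementary transformation* multiplies the path parameter by $\gamma$ and restores a small defect. Section 3.2 constructs such transformations, together with an integer $\ell=O(\log m)$ such that each has length at most $\ell$ and norm at most $2^\ell$. We also require $2^\ell\geqslant10^4m^2$.

Put $e_k:=2^{-2k\ell}$. Let $[\mathcal D]_k$ be the result of rounding the entries of $\mathcal D$ to multiples of $2^{-(2k+1)\ell}$, preserving symmetry. Then
$$\|[\mathcal D]_k-\mathcal D\|\leqslant e_k/2. \tag{10}$$

**Algorithm 4** (*the procedure* $\mathrm{Follow}(\tilde{\mathcal D},k,\gamma)$, *for $k$ a power of two*).

If $k=1$, return an elementary transformation for $\tilde{\mathcal D}$ and $\gamma$. Otherwise:

*Step 1.* Compute $T_1:=\mathrm{Follow}([\tilde{\mathcal D}]_{k/2},k/2,\gamma)$.

*Step 2.* Form $T_1\tilde{\mathcal D}$ exactly, and compute $T_2:=\mathrm{Follow}([T_1\tilde{\mathcal D}]_{k/2},k/2,\gamma)$.

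*Step 3.* Return $T_2T_1$, computed exactly by (6).

Each elementary transformation uses up $O(\log m)$ correct bits of the data. Restoring these bits from the original problem after every step would make the total cost quadratic in $k$. Algorithm 4 instead performs an update with $O(j\log m)$ bits once every $j$ steps, for $j=2,4,\dots,k$. Each value of $j$ then contributes a cost nearly linear in $k$.

**Algorithm 5** (*strict feasibility*).

Normalize the input as in (9). For $k=1,2,4,\dots$:

*Step 1.* Compute $T=(G,R,x,2^{-k}):=\mathrm{Follow}([\mathcal D_0]_k,k,\frac12)$.

*Step 2.* If $\mathrm{Tr}(G^{\mathrm T}BG)\leqslant\frac12$, return the solution $R_0x$.

*Step 3.* If $\|R^{\mathrm T}\mathcal A^*(GG^{\mathrm T})\|\leqslant\frac12$, report that (1) is infeasible.

### 3.2. Determination of the elementary transformations

**Lemma 6.** *Let $\mathcal D$ have finite length and $d(\mathcal D)\leqslant0.01$, and let $\gamma\in\{\frac12,2\}$. One can compute $T=(G,R,x,\gamma)$ such that*
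$$d(T\mathcal D)\leqslant3\cdot10^{-4}.$$
*The length of $T$ is $O(\log m)$ and $\|T\|\leqslant m^{O(1)}$, with absolute constants. If $\mathcal D$ has length $O(\log m)$, the computation takes $O(\sqrt m)$ Newton steps and $\tilde O(\sqrt m\,W)$ bit operations.*

**Proof.** By Lemmas 3(i) and 2(iii), every point with $\lambda(x,t)\leqslant0.1$ and $t\in[\frac12,2]$ satisfies
$$\frac1{4m}I\leqslant B+\mathcal Ax\leqslant4mI. \tag{11}$$
Thus all matrices along this portion of the path have polynomially bounded condition numbers. Appendix B verifies that the short-step method finds, at the stated cost, a point $x$ of length $O(\log m)$ with
$$\lambda(x,\gamma)\leqslant10^{-4}. \tag{12}$$

Apply Lemma 1 to $B+\mathcal Ax$, with residual at most $10^{-4}$, to obtain $G$. By (11), the Gram matrix of the $G^{\mathrm T}\mathcal A_iG$ has its spectrum in $[1/(17m^2),17m^2]$. Apply Lemma 1 to this matrix, with the same residual, to obtain $R$. Both calls use $p=O(\log m)$.

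Lemma 3(ii) now bounds $d(T\mathcal D)$, and (7) bounds $\|T\|$. □

The bounds on $T$ do not depend on the length of $\mathcal D$. Hence $\ell$ can be fixed in advance as a function of $m$.

### 3.3. Complexity

The key point is that a transformation computed from rounded data remains valid for the exact data.

**Lemma 7.** *Let $d(\mathcal D)\leqslant0.005$, and let $\tilde{\mathcal D}$ have length $O(k\ell)$ with $\|\tilde{\mathcal D}-\mathcal D\|\leqslant e_k$. Then $\mathrm{Follow}(\tilde{\mathcal D},k,\gamma)$ returns a product $T=(G,R,x,\gamma^k)$ of $k$ elementary transformations, and*
$$d(T\mathcal D)\leqslant0.001 .$$
*Apart from the computation of these $k$ transformations, each from a triple of length $O(\log m)$, it uses $\tilde O(kW)$ bit operations.*

**Proof.** We use induction on $k$. For $k=1$, Lemma 3(iii) gives $d(\tilde{\mathcal D})\leqslant0.01$, so Lemma 6 applies to $\tilde{\mathcal D}$. By linearity, $\|T\mathcal D-T\tilde{\mathcal D}\|\leqslant2^\ell e_1=2^{-\ell}$. A second use of Lemma 3(iii) gives
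$$d(T\mathcal D)\leqslant3\cdot10^{-4}+3m2^{-\ell}\leqslant0.001.$$

Let $k\geqslant2$. By (10), the argument of the first recursive call is within $e_k+e_{k/2}/2\leqslant e_{k/2}$ of $\mathcal D$. The induction hypothesis gives $d(T_1\mathcal D)\leqslant0.001$ and $\|T_1\|\leqslant2^{k\ell/2}$. Therefore
$$\|[T_1\tilde{\mathcal D}]_{k/2}-T_1\mathcal D\|\leqslant2^{k\ell/2}\,2^{-2k\ell}+\tfrac12\,2^{-k\ell}\leqslant e_{k/2}.$$
The induction hypothesis thus applies to the second call, with $T_1\mathcal D$ as the exact triple. It yields $d(T_2T_1\mathcal D)\leqslant0.001$.

For the cost, consider a recursive call with parameter $j$. Its argument is close to a triple of small defect, so it has entries of modulus $O(\sqrt m)$ and length $O(j\ell)$. By (6), a product of at most $j$ elementary transformations also has length $O(j\ell)$. The roundings and exact products in this call therefore cost $\tilde O(jW)$. There are $k/j$ such calls, and $j$ takes $1+\log_2k$ values. □

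To cover infeasible problems as well, define
$$\kappa^*:=\inf\{\mathrm{Cond}_{X_0^{-1}}(Y)\mid Y>0,\ \mathcal A^*Y=0\}.$$
By separation, $\kappa^*$ is finite exactly when $\mathcal Ax\geqslant0$ has only the zero solution. It too is preserved by the normalization.

**Theorem 8.** *Let the input be integral, with size $b$ as in Section 2.1. If (1) is feasible, Algorithm 5 returns an exactly feasible rational point after*
$$\tilde O\big(\sqrt m\,W\,(b+\log(m\kappa))\big)$$
*bit operations. It performs $O(\sqrt m\log(m\kappa))$ Newton steps, all on data of length $O(\log m)$.*

*If $\kappa^*<\infty$, the algorithm reports infeasibility within the same bounds, with $\kappa^*$ in place of $\kappa$. It is deterministic and needs no estimate of $\kappa$ or $\kappa^*$.*

**Proof.** Write $T\mathcal D_0=(\mathcal A',B',c')$ and $X=B+\mathcal Ax$. By Lemma 7, $d(T\mathcal D_0)\leqslant0.001$.

We first check that both answers are correct. If the test in Step 2 succeeds, then
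$$G^{\mathrm T}(\mathcal Ax)G=B'-G^{\mathrm T}BG\geqslant(0.999-0.5)I>0.$$
The vector tested in Step 3 is $\mathcal A'^*I$. If that test succeeds and $\mathcal A'y\geqslant0$, then
$$0.99\|y\|\leqslant\|\mathcal A'y\|_{\rm Fro}\leqslant\mathrm{Tr}(\mathcal A'y)\leqslant\tfrac12\|y\|.$$
Hence $y=0$, and (1) is infeasible.

Suppose that (1) is feasible. By Lemma 3(i), the decrements of $\mathcal D_0$ at $(0,1)$ and $(x,2^{-k})$ are at most $0.03$. Take $Z\in E$ with $B\leqslant Z\leqslant\kappa'B$, where $\kappa'>\kappa$. Lemma 2(ii) gives
$$\mathrm{Tr}(X^{-1}B)\leqslant\mathrm{Tr}(X^{-1}Z)\leqslant\tfrac{11}9\,2^{-k}m\kappa'.$$
Moreover, $GG^{\mathrm T}\leqslant1.001X^{-1}$ because $G^{\mathrm T}XG=B'$. Letting $\kappa'$ tend to $\kappa$, we see that Step 2 succeeds once $2^k\geqslant3m\kappa$.

Suppose instead that $\kappa^*<\infty$. If $\mathcal A^*Y=0$, then $\mathrm{Tr}(Y(B+\mathcal Az))=\mathrm{Tr}(YB)$ for all $z$. Every feasible point $z$ of $\mathcal D_0$ therefore satisfies $\mathrm{Tr}(B^{-1}(B+\mathcal Az))\leqslant m\kappa^*$. With (9), this gives $\|z\|\leqslant3m\kappa^*$. By Lemma 3(iv), $\|R\|\leqslant6m\kappa^*$, and so
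$$\|\mathcal A'^*I\|\leqslant0.001+\|c'\|\leqslant0.001+2^{-k}\cdot6m\kappa^*\cdot1.01\sqrt m .$$
Step 3 succeeds once $2^k\geqslant13m^{3/2}\kappa^*$.

By Lemmas 6 and 7, the round with parameter $k$ costs $\tilde O(\sqrt m\,Wk+Wb)$, including the two exact tests. Summing over the powers of two up to the last $k$ proves the bounds. □

As in [5], no termination is claimed in the boundary case $\kappa=\kappa^*=\infty$.

**Remark 9.** The exponent of $\log\kappa$ cannot be lowered. Let $X_0=I$, and suppose that a rational solution of (1) is written with $S$ binary digits in total. Clearing denominators gives an integer matrix $Z>0$ in $E$ with $\|Z\|\leqslant mn2^{b+S}$. Since $\mathrm{Det}(Z)\geqslant1$, we have $\kappa\leqslant\|Z\|^m$. On every feasible instance, therefore,
$$S\geqslant\frac{\log_2\kappa}{m}-b-\log_2(mn).$$
The first term can dominate. In Khachiyan's example
$$x_1>2x_0,\qquad\begin{pmatrix}x_0&x_i\\x_i&x_{i+1}\end{pmatrix}>0\quad(1\leqslant i<r),$$
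one has $x_r/x_0>2^{2^{r-1}}$, hence $\log_2\kappa\geqslant2^{r-1}$, while $m,n,b$ are polynomial in $r$. Thus no algorithm with binary output runs in time $(mnb)^{O(1)}(1+\log\kappa)^{1-\delta}$ for a fixed $\delta>0$.

## 4. Minimization of a linear objective

We now consider (2), with $c\ne0$. As in [5, Theorem 13], we assume that the minimum $\theta_{\rm opt}$ is attained at some $x_{\rm opt}$ and that a strictly feasible point is available. We place that point at the origin, so that $X_0>0$, and $b$ refers to the translated data. The scale factor is
$$C:=\min\{t\geqslant1\mid tX_0\geqslant X_0+\mathcal Ax_{\rm opt}\}.$$
The feasible and optimal sets may be unbounded, and strict complementarity is not assumed.

We use the two-stage path-following scheme of [15], executing both stages with Algorithm 4.

**Algorithm 10** (*linear objective, with an integer parameter $k\geqslant1$*).

*Step 1.* Normalize as in (9). Replace $c$ by $R_0^{\mathrm T}c$, scaled by a power of two so that $\frac12\leqslant\|c\|\leqslant1$. Let $M$ be the least power of two with $M\geqslant100m2^k$, and let $K$ be the least power of two with $2^K\geqslant10^4mM$. Set
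$$\hat{\mathcal A}x:=\mathrm{Diag}(\mathcal Ax,\,-\mathrm{Tr}(\mathcal Ax)/M),\qquad\hat B:=\mathrm{Diag}(B,1),$$
$$\mathcal D_{\rm aux}:=(\hat{\mathcal A},\hat B,\hat{\mathcal A}^*I),\qquad\mathcal D_{\rm obj}:=(\hat{\mathcal A},\hat B,c).$$

*Step 2.* Compute $T_1:=\mathrm{Follow}([\mathcal D_{\rm aux}]_K,K,\frac12)$.

*Step 3.* Compute $T_2:=\mathrm{Follow}([T_1\mathcal D_{\rm obj}]_{2K},2K,2)$. Return $R_0x$, where $T_2T_1=(G,R,x,2^K)$.

**Theorem 11.** *Under the above assumptions, Algorithm 10 returns a strictly feasible rational point $\bar x$ in*
$$\tilde O\big(\sqrt m\,W\,(b+k+\log m)\big)$$
*bit operations. If $\varepsilon\in(0,1)$ and $k\geqslant\log_2(C/\varepsilon)$, then*
$$c^{\mathrm T}\bar x-\theta_{\rm opt}\leqslant\varepsilon\,(0-\theta_{\rm opt}).$$

**Proof.** Both $C$ and the relative error are unchanged by the normalization, so we work in the normalized coordinates.

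The added block changes $\mathcal A^*\mathcal A$ by a matrix of norm $\|\mathcal A^*I\|^2/M^2\leqslant10^{-4}$. Hence $d(\mathcal D_{\rm aux})\leqslant2\cdot10^{-4}$. Lemma 7, for matrices of size $m+1$, gives $d(T_1\mathcal D_{\rm aux})\leqslant0.001$.

A feasible point $z$ of the augmented constraint satisfies $\mathrm{Tr}(\mathcal Az)\leqslant M$. Therefore
$$\|\mathcal Az\|_{\rm Fro}\leqslant\mathrm{Tr}(B+\mathcal Az)+\mathrm{Tr}(B)\leqslant M+3m,$$
and $\|z\|\leqslant2M$. By Lemma 3(iv), the matrix $R_1$ of $T_1$ has norm at most $4M$.

The triples $T_1\mathcal D_{\rm obj}$ and $T_1\mathcal D_{\rm aux}$ differ only in their last component, and the difference has norm
$$2^{-K}\|R_1^{\mathrm T}(c-\hat{\mathcal A}^*I)\|\leqslant2^{-K}\cdot4M\cdot2m\leqslant0.001.$$
Thus $d(T_1\mathcal D_{\rm obj})\leqslant0.002$, and Lemma 7 applies to Step 3. By Lemma 3(i), the decrement of $\mathcal D_{\rm obj}$ at $(x,2^K)$ is at most $0.03$. In particular, $x$ is strictly feasible.

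If $2^k\geqslant C/\varepsilon$, then $\mathrm{Tr}(\mathcal Ax_{\rm opt})\leqslant C\,\mathrm{Tr}(B)\leqslant M$. So $x_{\rm opt}$ satisfies the augmented constraint, and Lemma 2(i) yields
$$c^{\mathrm T}x-\theta_{\rm opt}\leqslant1.1(m+1)2^{-K}\leqslant\varepsilon/4.$$
On the other hand, the ball of radius $\frac12$ about the origin is feasible and $\|c\|\geqslant\frac12$. Hence $-\theta_{\rm opt}\geqslant\frac14$, which proves the accuracy claim.

Since $K=O(k+\log m)$, the cost follows from Lemmas 6 and 7. □

If $C$ is unknown, run the algorithm for $k=1,2,4,\dots$ and keep the best point. An $\varepsilon$-solution is then found within $\tilde O(\sqrt m\,W(b+\log(mC/\varepsilon)))$ bit operations. Like the bound in [5], this concerns the time at which the solution is found and does not supply a stopping test.

## 5. Diagonal LMIs and linear programming

When all matrices are diagonal, we have $n\leqslant m$, and all the matrices $G$ can be taken diagonal. Then $W$ can be replaced by $m^\omega$ throughout. We show that the factor $\sqrt m$ can also be removed.

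### 5.1. Faster elementary transformations

We use the following case of the linear programming theorem of Ghadiri, Peng and Vempala [6]. Consider $\min\{f^{\mathrm T}w\mid Pw=h,\ w\geqslant0\}$ with $N$ variables and $P$ of full row rank. Assume that:

- the data have length $O(\log N)$;
- the condition number of $P$ and the norms of all feasible points are $N^{O(1)}$;
- some feasible point has all its entries at least $N^{-O(1)}$.

Then, for any $\delta=N^{-O(1)}$, a point $w\geqslant0$ with $\|Pw-h\|\leqslant\delta$ and objective at most $\delta$ above the minimum can be computed in
$$N^{\max\{\omega_0,\ 5/2-\alpha/2,\ 13/6\}+o(1)}$$
bit operations. Here $\omega_0$ is the exponent of matrix multiplication and $\alpha$ is its dual exponent. Since $\omega_0\leqslant9/4$ and $\alpha\geqslant1/2$ [1,17], this cost is $O(N^\omega)$.

We reduce (12) to a few such programs by piecewise linear interpolation, in the spirit of [9].

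**Lemma 12.** *For diagonal triples of length $O(\log m)$, a transformation with the properties in Lemma 6 can be computed in $\tilde O(m^\omega)$ bit operations. Consequently, for diagonal input, the bit bounds of Theorems 8 and 11 hold with $m^\omega$ in place of $\sqrt m\,W$.*

**Proof.** It suffices to find $x$ of length $O(\log m)$ satisfying (12). Let $s_i(x)$ be the diagonal entries of $B+\mathcal Ax$. By Appendix B, $F_\gamma$ has a minimizer $x^*$, and (12) holds within a distance $r=m^{-O(1)}$ of it, where $r\leqslant1/(10m)$. By (11), $x^*$ lies in the cube $\Omega=\{x\mid\|x\|_\infty\leqslant5m^2\}$.

Let $\phi(s)=-\log s$ on $[1/(8m),8m]$, extended outside this interval by its tangents. This function is convex and $8m$-Lipschitz. The convex function
$$\Phi(x):=\gamma c^{\mathrm T}x+\sum_i\phi(s_i(x))$$
agrees with $F_\gamma$ on the ball of radius $r$ about $x^*$, and its Hessian there is at least $I/(65m^2)$. It is therefore enough to achieve
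$$\Phi(x)-\Phi(x^*)<r^2/(130m^2). \tag{13}$$

Fix an integer $q=O(\log m)$ such that $2^q$ exceeds the variation of every $s_i$ on $\Omega$. Given $x\in\Omega$, let $\phi_i$ be the piecewise linear interpolant of $\phi$ at the nodes
$$s_i(x)\quad\text{and}\quad s_i(x)\pm2^a\quad(a=-q,\dots,q).$$
Define $\hat\Phi$ like $\Phi$, with $\phi_i$ in the $i$th term. Then $\hat\Phi\geqslant\Phi$ on $\Omega$.

Write $s=s_i(x)$. If $2^{-q}\leqslant|h|\leqslant2^q$, there is a node $s+h'$ with $\frac12\leqslant h'/h\leqslant1$. Convexity of $\phi_i$ and of $\phi$ gives
$$\phi_i(s+h/2)-\phi(s)\leqslant\frac{h}{2h'}\big(\phi(s+h')-\phi(s)\big)\leqslant\tfrac12\big(\phi(s+h)-\phi(s)\big).$$
If $|h|<2^{-q}$, the inequality between the outer terms holds up to $8m2^{-q}$, by the Lipschitz bound. Taking $h=s_i(x^*)-s_i(x)$ and summing, we obtain
$$\min_\Omega\hat\Phi\leqslant\hat\Phi\big(\tfrac12(x+x^*)\big)\leqslant\tfrac12\Phi(x)+\tfrac12\Phi(x^*)+8m^22^{-q}.$$
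Thus minimizing $\hat\Phi$ over $\Omega$ to accuracy $2^{-q}$ halves the gap, up to an additive error $9m^22^{-q}$. The gap at $x=0$ is $m^{O(1)}$. For a sufficiently large $q=O(\log m)$, we reach (13) in $O(\log m)$ rounds.

Each round is a linear program. Its variables are $x\in\Omega$ and $u_i\in[-U,U]$, with $u_i$ required to dominate each affine piece of $\phi_i(s_i(\cdot))$. Choose $U=m^{O(1)}$ so that all pieces have modulus at most $U-3$ on $\Omega$, and round their coefficients to a sufficient length $O(\log m)$.

Shifting the variables and adding slacks gives a standard form with $O(m\log m)$ variables. Its matrix has the form $(P_0\ \ I)$, so its singular values lie in $[1,m^{O(1)}]$. Its feasible set is polynomially bounded. At $x=0$, $u_i=U-1$, all its variables are at least $1$. The result of [6] therefore applies. With a sufficiently small $\delta=m^{-O(1)}$, clipping the computed $x$ to $\Omega$ and rounding it to length $O(\log m)$ leaves an error of at most $2^{-q}$ in $\hat\Phi$. □

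### 5.2. Exact solutions

**Theorem 13.** *Fix $\omega>9/4$. Consider a linear program with at most $N$ variables and constraints, and with integer data of modulus at most $2^\beta$, $\beta\geqslant1$. In*
$$\tilde O(N^{\omega+1}\beta)$$
*bit operations one can compute an exact optimal solution, or determine that the program is infeasible or unbounded.*

**Proof.** By duality, it suffices to solve two systems of linear inequalities: the constraints alone, and the primal and dual constraints together with equality of the objectives. Homogenize each system with a variable $x_0\geqslant0$. It is solvable exactly when the homogeneous system has a solution with $x_0>0$. We may therefore consider the following problem: given an integer $m\times n$ matrix $A$ with $m,n=O(N)$, find $x$ such that $Ax\geqslant0$ and the support of $Ax$ is largest.

Fraction-free elimination finds a maximal nonsingular submatrix of such a matrix, with its determinant and adjugate, in $\tilde O(N^{\omega+1}\beta)$ bit operations [23, Chapter 2]. After deleting dependent columns, we may assume that $A$ has rank $n$. By Hadamard's inequality, all minors of $A$ are bounded in modulus by a known $\Delta\geqslant2$ with $\log\Delta=O(N(\beta+\log N))$. Cramer's rule shows that (3) holds for $\mathcal Ax=\mathrm{Diag}(Ax)$ and $X_0=I$, with $b=O(\log(m\Delta))$.

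Normalize, and perform Step 1 of Algorithm 5 with the least power of two $k$ such that $2^k\geqslant8(m\Delta)^4$. By Lemmas 7 and 12, this costs $\tilde O(m^\omega\log(m\Delta))$. Let $x$ be the resulting point in the original coordinates, and put $s_i=1+(Ax)_i>0$. We finish by identifying the optimal face, as in [25].

Let $J$ be the set of indices $i$ such that $(Az)_i=0$ whenever $Az\geqslant0$.

- If $i\in J$, Farkas' lemma gives $y\geqslant0$ with $A^{\mathrm T}y=0$ and $y_i>0$. Choose $y$ on an extreme ray of this cone. By Cramer's rule, it can be scaled to be integral with entries at most $\Delta$. Hence
$$s_i\leqslant y^{\mathrm T}s=\textstyle\sum_jy_j\leqslant m\Delta.$$
- If $i\notin J$, some extreme ray $z$ of $\{z\mid Az\geqslant0\}$ has $(Az)_i>0$. Scale it so that $Az$ is integral with entries at most $\Delta$. Lemma 2(ii) gives $1/s_i\leqslant\frac{11}92^{-k}m\Delta$, that is,
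$$s_i\geqslant6(m\Delta)^3.$$

Thus $J=\{i\mid s_i\leqslant m\Delta\}$ can be read off. Let $A_J$ consist of the rows indexed by $J$. Using a maximal nonsingular submatrix of $A_J$, compute a basic solution $u$ of $A_Ju=A_Jx$, taking $u=0$ if $A_J$ is empty or zero. Since $\|A_Jx\|_\infty\leqslant m\Delta$, Cramer's rule gives $\|u\|_\infty\leqslant(m\Delta)^2$, and so $\|Au\|_\infty\leqslant(m\Delta)^3$.

It follows that $A(x-u)$ vanishes on $J$ and is positive elsewhere. This last step costs one more elimination and one matrix–vector product with $O(\log(m\Delta)\log m)$-bit integers, which is within the stated bound. □

The use of [6] affects only the power of $N$. With Lemma 6 in place of Lemma 12, the same proof gives $\tilde O(N^{\omega+3/2}\beta)$. Neither algorithm is strongly polynomial, since the number of arithmetic operations grows with $\beta$.

## 6. Conclusions

The central path of an LMI can be followed over a parameter ratio $2^k$ at a bit cost nearly linear in $k$. All Newton steps are taken on well-conditioned problems with $O(\log m)$-bit data. After the initial normalization, long numbers enter the path-following procedure only through matrix products and roundings.

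The dimensional factor is determined by the cost of one low-precision centering problem (12) and one change of coordinates. For diagonal LMIs, both can be done in essentially the time of the fastest known matrix multiplication. For general LMIs, a finite-precision solution of (12) along the lines of [10,22] would lower this factor further. We have not carried out that analysis.

## Appendix A

**Proof of Lemma 1.** Pad $H$ with an identity block so that $N=2^J\leqslant2^p$. The construction below preserves this block structure, so the padding can be removed at the end. Put $\Gamma=2^{2p}$, $u=2^{-q}$ and
$$\delta_j:=(4\Gamma)^{j+1}Nu,$$
where $q=O(p(J+1))$ is chosen so that $\delta_J\leqslant\Gamma^{-2}$. Roundings are to multiples of $u$.

We prove the following by induction on $j$. If $H$ has size $2^j$ and spectrum in $[2^{-(p+J-j)},2^{p+J-j}]$, we can compute $R$ with $\|R^{\mathrm T}HR-I\|\leqslant\delta_j$. All these intervals lie in $[\Gamma^{-1},\Gamma]$.

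For $j=0$, round the scalar $H^{-1/2}$. For size $2^{j+1}$, split $H$ into four equal blocks, compute $R_1$ recursively for $H_{11}$, and form
$$V:=\begin{pmatrix}-R_1R_1^{\mathrm T}H_{12}\\ I\end{pmatrix},\qquad S:=V^{\mathrm T}HV.$$
Let $S_0=H_{22}-H_{21}H_{11}^{-1}H_{12}$. Its spectrum lies between the extreme eigenvalues of $H$. Moreover, $S=S_0+D^{\mathrm T}D$ with
$$D=(H_{11}^{1/2}R_1R_1^{\mathrm T}H_{11}^{1/2}-I)\,H_{11}^{-1/2}H_{12}.$$
Since $\|H_{11}^{-1/2}H_{12}\|^2\leqslant\|H_{22}\|\leqslant\Gamma$, the rounded matrix $\tilde S$ satisfies
$$\|\tilde S-S_0\|\leqslant\Gamma\delta_j^2+Nu\leqslant1/(2\Gamma).$$
The induction hypothesis thus applies to $\tilde S$ and yields $R_2$. Let $R$ have the block columns $\binom{R_1}{0}$ and $VR_2$.

We have $\|R_1^{\mathrm T}H_{12}\|\leqslant\sqrt{2\Gamma}$ and $\|R_2\|\leqslant\sqrt{2\Gamma}$. The diagonal blocks of $R^{\mathrm T}HR-I$ therefore have norm at most $\delta_j+2\Gamma Nu$. The off-diagonal block is
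$$(I-R_1^{\mathrm T}H_{11}R_1)\,R_1^{\mathrm T}H_{12}R_2,$$
of norm at most $2\Gamma\delta_j$. Rounding $R$ adds at most $2\sqrt{2\Gamma}Nu+\Gamma(Nu)^2\leqslant\Gamma Nu$. The total is at most $(1+2\Gamma)\delta_j+3\Gamma Nu\leqslant\delta_{j+1}$, as required.

Finally, round the output to multiples of $2^{-6p}$. It then has length $O(p)$ and Frobenius residual at most $\sqrt N(2^{-4p}+2^{-3p})\leqslant2^{-p}$. Each call makes two recursive calls and $O(1)$ products of matrices of length $O(q+p')$, which gives the stated cost. Diagonal input produces diagonal output. □

## Appendix B

**Computation of a point satisfying (12).** Let $X=B+\mathcal Ax>0$. The Newton step for $F_t$ is the minimizer $h$ of
$$\tfrac12\|\mathcal Ah-X\|_{X^{-1}}^2+t\,c^{\mathrm T}h.$$
Thus $h=-H^{-1}g$, where $g=tc-\mathcal A^*X^{-1}$ and $H_{ij}=\mathrm{Tr}(X^{-1}\mathcal A_iX^{-1}\mathcal A_j)$. We use two classical facts [15]:
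$$\lambda(x+h,t)\leqslant\lambda(x,t)^2\quad\text{if }\lambda(x,t)<1, \tag{B.1}$$
$$\lambda(x,t')\leqslant(t'/t)\,\lambda(x,t)+|t'/t-1|\sqrt m. \tag{B.2}$$

The second follows directly from (4). For the first, put $D=X^{-1/2}(\mathcal Ah)X^{-1/2}$, so that $\|D\|_{\rm Fro}=\lambda(x,t)$. Then $tc=\mathcal A^*Y$ with $Y=X^{-1/2}(I-D)X^{-1/2}>0$, and the new slack is $X^+=X^{1/2}(I+D)X^{1/2}>0$. By Cauchy–Schwarz,
$$\lambda(x+h,t)\leqslant\|Y-(X^+)^{-1}\|_{X^+}=\|D^2\|_{\rm Fro}\leqslant\lambda(x,t)^2.$$
The representation $tc=\mathcal A^*Y$ with $Y>0$ also shows that $F_t$ has compact level sets, and hence a minimizer.

We next account for rounding. Consider the convex set
$$Q:=\{x\mid I/(8m)\leqslant B+\mathcal Ax\leqslant8mI\}.$$
For $x\in Q$ and $t\in[\frac12,2]$, the quantities $x$, $g$, $X^{\pm1}$, $H^{\pm1}$ and their first derivatives in $x$ have norm $m^{O(1)}$. Hence $\lambda(x,t)=\|H^{-1/2}g\|$ is $m^{O(1)}$-Lipschitz in $x$ on $Q$. By (11), $Q$ contains the ball of radius $1/(10m)$ about any point with $\lambda(x,t)\leqslant0.1$. There is therefore a radius $r=m^{-O(1)}$, $r\leqslant1/(10m)$, such that moving such a point by at most $r$ changes its decrement by at most $10^{-5}$.

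To compute a Newton step, approximate $X^{-1}$ by $GG^{\mathrm T}$ using Lemma 1. Form $g$ and $H$ from this approximation, and approximate $H^{-1}$ in the same way. The error in $h$ is $m^{O(1)}2^{-p}$. With $p=O(\log m)$ and a final rounding, we obtain a point of length $O(\log m)$ within $r$ of $x+h$. For data of length $O(\log m)$, this costs $\tilde O(W)$ bit operations.

Start from $x=0$, where $\lambda(0,1)\leqslant0.03$. Move $t$ from $1$ to $\gamma$ in equal increments whose size is a power of two in $[1/(200\sqrt m),\,1/(100\sqrt m)]$, and take one rounded Newton step after each increment.

If the decrement is at most $0.03$ before an increment, then by (B.2) it is at most $0.06$ afterwards. By (B.1), the rounded Newton step reduces it to at most $0.06^2+10^{-5}<0.004$. We thus reach $t=\gamma$ in $O(\sqrt m)$ steps. One further step gives a decrement of at most $0.004^2+10^{-5}<10^{-4}$. □
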